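# When Does Re-Propose and Reject Converge? The Dynamics of Stable Polygamy in Spectrum Access with Channel Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stable polygamy problem (SPP) of Ben Ami and Cohen, $L$ cells and $K$ channels rank each other, and cells may share a channel if they are non-adjacent in an interference graph. Their Re-Propose and Reject (RP&R) algorithm lets the channels propose in turn. We ask on which networks this process can be relied on, and whether a controller can predict or repair its failures.

For every $K\ge4$, we prove that RP&R converges for all preferences if and only if every component of the graph is a clique or a star. In particular, it can cycle on a path with four cells, which settles negatively the open problem on acyclic graphs.

On acyclic graphs, the transition occurs between two and three channels. For $K=2$, RP&R converges on every forest within $\lceil L/2\rceil+1$ iterations. For every fixed $K\ge3$, deciding convergence on a tree is PSPACE-complete, and convergence can take $\exp(\Omega(\sqrt{L\log L}))$ iterations. Finally, for $K\ge6$, we construct a tree instance on which no order of channel proposals leads from the empty assignment to stability, although a stable polygamy exists.

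**Index Terms:** Spectrum access, stable polygamy, interference graph, matching dynamics, PSPACE-completeness.

## I. Introduction

A wireless network serves many cells with few channels by giving the same channel to cells that do not interfere. Proposal algorithms are an attractive way to choose such an allocation, since each decision involves only a cell and its neighbors. To use one, however, a controller must know that the reassignments will stop, and roughly when.

### A. Finding a Stable Polygamy by Repeated Proposals

Ben Ami and Cohen [2] extended the stable marriage problem [1] to channel reuse. Under preference rankings, a stable polygamy need not exist. They proposed RP&R to search for one, and proved that it succeeds on disjoint unions of cliques. On acyclic graphs, it reached stability within $L$ iterations in more than a million random trials, and they left a proof as an open problem.

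Existence is not the obstacle on acyclic graphs, where a stable polygamy can always be found in polynomial time (Remark 1). The difficulty lies in the dynamics. A cell that loses its channel accepts the next available offer, and may displace a neighbor by doing so. We study how much these chains of displacements can do.

### B. Main Results

Throughout, $K$ counts the real channels, and RP&R starts from the empty assignment, as in [2].

**1) The graphs on which RP&R is reliable:** For $K\ge4$, RP&R converges for all preferences exactly on disjoint unions of cliques and stars (Theorem 1). Thus stars are the only components that can be added to the guarantee in [2].

**2) Fast convergence with two channels:** For $K=2$, RP&R converges on every forest within $\lceil L/2\rceil+1$ iterations (Theorem 2).

**3) Intractability with three channels:** For every fixed $K\ge3$, deciding whether RP&R converges on a tree is PSPACE-complete. Moreover, no polynomial iteration budget covers the tree instances on which it does converge (Theorem 3). Hence the behavior observed in [2] holds on all forests with two channels, and fails with three.

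**4) Failure under every proposal order:** For $K\ge6$, there is a tree instance on which RP&R never reaches stability, in whatever order the channels propose (Theorem 4). This includes random orders and orders chosen with full knowledge of the instance.

### C. Other Related Work

Didi and Cohen [3] study learning in the common utility version of the SPP. We know of no later analysis of RP&R under preference rankings. Iwase et al. [4] prove convergence of a different re-proposal algorithm under structural conditions on coalitions and preferences.

In one-to-one markets, satisfying blocking pairs can cycle [5], but some sequence always reaches stability [6]. Ackermann et al. [7] proved the corresponding facts for best responses. Our example on a triangle contains a cycle of their kind, which we enter from the empty assignment. Theorem 4 shows that the positive statement fails under channel reuse, even on trees. Unreachable stability and hardness of reachability are known for other dynamics [8]–[10].

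The closest hardness result is due to Mirrokni and Skopalik [11]. Following [12], they proved PSPACE-completeness for questions about sink equilibria in many-to-one markets with general preferences over sets. Our setting is much more restricted: there are three proposers, their choices are greedy on one common tree, and a stable outcome is easy to compute.

We borrow three general ideas: describing stability by Boolean networks [13], simulating space-bounded machines by finite dynamical systems [14], and combining coprime periods to obtain superpolynomial running times [15].

## II. System Model and Problem Formulation

### A. The Stable Polygamy Problem

Let $G=(\mathcal L,\mathcal E)$ be the social constraints (interference) graph on $L$ cells. The real channels are $0,\dots,K-1$. Each cell has a strictly ordered *list* of the channels, written best first, and prefers all of them to the virtual channel $V$, which means being unmatched. Each channel strictly ranks the cells. A cell *beats* a neighbor on $s$ if $s$ ranks it higher. We do not require $L>K$, but every example can be enlarged by adding cells that all channels rank last.

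**Definition 1 (Stable polygamy [2]).** An assignment $\phi:\mathcal L\to\{0,\dots,K-1,V\}$ is *harmonious* if no two neighbors hold the same real channel. It is *stable* if, in addition, whenever a cell $\ell$ prefers $s$ to $\phi(\ell)$, some neighbor that beats $\ell$ on $s$ holds $s$.

**Remark 1.** Stable polygamies are the kernels of the Cartesian product $G\,\square\,K_K$, with edges oriented by the preferences. This orientation is acyclic on every clique. For a forest $G$, the product is built by gluing line graphs of bipartite graphs along cliques, so it is perfect. Every clique-acyclic orientation of a perfect graph has a kernel [16]. The clique-cutset reduction of [17, Proposition 1], with the Gale–Shapley algorithm on the pieces, finds one in polynomial time. Our proofs about the dynamics do not use this remark.

### B. The RP&R Algorithm

**Definition 2 (Poll).** A *poll* of channel $s$ visits the cells in the order of its ranking. A visited cell is *blocked* if a neighbor that beats it on $s$ holds $s$. An unblocked cell *takes* $s$ unless it holds a better channel. A blocked cell that held $s$ becomes unmatched, and we say that the blocking neighbor *evicts* it.

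A cell *acquires* $s$ if it takes $s$ and did not hold it just before. RP&R starts with all cells unmatched and polls channel $t\bmod K$ at *step* $t=0,1,2,\dots$. An *iteration* consists of $K$ steps. This is Algorithm 2 of [2], in which the turn of the virtual channel has no effect.

Polls preserve harmony, and a harmonious assignment is stable exactly when no poll changes it. A cell *settles* if its assignment is eventually constant. The run *converges* if all cells settle or, equivalently, if it reaches a stable polygamy.

Between evictions, a cell can only improve. Thus a cell that is evicted finitely often settles. Also, a cell can evict a neighbor only by acquiring a channel.

### C. Basic Properties

On a tree, we may choose the winner on each edge and each channel freely, since every orientation of a tree extends to a ranking.

We may also use *incomplete lists*, where a cell never takes an unlisted channel. To realize this with complete lists, attach a leaf to $\ell$ for each unlisted channel $s$. The leaf ranks $s$ first and beats $\ell$ only on $s$. Under any polling order, it takes $s$ at every poll of $s$ and has no other effect. For fixed $K$, this multiplies the size by a constant. In particular, tree constructions extend to larger $K$.

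A *latch* $s\to s'$ on a cell $p$ is a leaf with list $(s,s')$ that loses to $p$ on $s$ and beats $p$ on $s'$. It blocks $p$ on $s'$ while $p$ holds $s$. It returns to $s$ at the first poll of $s$ in which $p$ does not take $s$.

For the cyclic order, let $x_\ell(t)=1$ if $\ell$ takes the channel polled at step $t$, and $x_\ell(t)=0$ otherwise. Set $x_\ell(t)=0$ for $t<0$.

**Lemma 1.** *After each step, a cell holds the best channel that it took in the last $K$ steps, or $V$ if it took none. Consequently, if $t\ge0$ and $s=t\bmod K$ is on the list of $\ell$, then*
$$x_\ell(t)=\neg\Big(\bigvee_{\ell'}x_{\ell'}(t)\ \vee\ \bigvee_{t'}x_\ell(t')\Big).\tag{1}$$
*Here $\ell'$ ranges over the neighbors that beat $\ell$ on $s$, and $t'$ over the steps $t-K<t'<t$ whose channel $\ell$ prefers to $s$.*

*Proof.* Use induction on $t$. If $\ell$ takes $s$, then $s$ is at least as good as every channel it took in the previous $K$ steps. If $\ell$ neither held nor takes $s$, dropping step $t-K$ does not change the best channel. If $\ell$ is evicted, it has held $s$ since step $t-K$ and has taken nothing in between. This proves the first claim, and (1) follows from Definition 2. ∎

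The next lemma holds for every polling order and every harmonious initial assignment.

**Lemma 2.** *Suppose that $y$ evicts $p$ at a poll of $s$ other than the first, and that every neighbor that beats $y$ on $s$ is adjacent to $p$. Then, since the previous poll of $s$, cell $y$ was evicted by a neighbor other than $p$.*

*Proof.* Cell $p$ took $s$ at the previous poll of $s$ and has held it since. By harmony, $y$ was not blocked at that poll and did not take $s$, so it held a better channel. It takes $s$ now, so it was evicted in between. Cell $p$ acquired nothing during that time. ∎

From the empty assignment, no eviction occurs at the first poll of a channel.

## III. RP&R on General Social Constraints Graphs

**Theorem 1.** *Let $K\ge4$. RP&R converges on $G$ for all preference rankings if and only if every component of $G$ is a clique or a star.*

*Proof.* Components evolve independently. In a clique, Lemma 2 shows that there is no first eviction, so all cells settle. In a star, it shows that the center is never evicted. Hence the center settles, and then the leaves do.

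For the converse, we first give cycling instances with four cells and four channels.

| Cell | List in A | List in B | Channel | Ranking in A | Ranking in B |
|---|---|---|---|---|---|
| $\ell_1$ | 0, 3, 1, 2 | 3, 0, 1, 2 | 0 | $\ell_2,\ell_1,\ell_3,\ell_4$ | $\ell_1,\ell_2,\ell_3,\ell_4$ |
| $\ell_2$ | 3, 1, 2, 0 | 1, 0, 2, 3 | 1 | $\ell_1,\ell_2,\ell_4,\ell_3$ | $\ell_1,\ell_4,\ell_2,\ell_3$ |
| $\ell_3$ | 1, 3, 0, 2 | 0, 2, 1, 3 | 2 | $\ell_3,\ell_4,\ell_2,\ell_1$ | $\ell_1,\ell_3,\ell_4,\ell_2$ |
| $\ell_4$ | 2, 0, 1, 3 | 2, 1, 0, 3 | 3 | $\ell_4,\ell_3,\ell_1,\ell_2$ | $\ell_1,\ell_2,\ell_3,\ell_4$ |

Use instance A on the path $\ell_1\ell_2\ell_3\ell_4$. Each entry below gives the channels of $\ell_1,\dots,\ell_4$ after a poll.

| Iteration | Poll 0 | Poll 1 | Poll 2 | Poll 3 |
|---|---|---|---|---|
| 1 | V0V0 | 1010 | 1212 | **3212** |
| 2 | 0212 | 01V2 | 012V | 0323 |
| 3 | 0303 | 0301 | 0302 | 0V32 |
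| 4 | V032 | 1012 | 1212 | **3212** |

The run cycles. Cells $\ell_1$ and $\ell_4$ never share a channel, so the run on the four-cycle obtained by joining them is the same.

Use instance B on the *paw*, which is the triangle $\ell_2\ell_3\ell_4$ with the edge $\ell_1\ell_2$. Use it also on the *diamond*, which has the further edge $\ell_1\ell_4$. Below, ∗ stands for 3 on the paw and for V on the diamond.

| Iteration | Poll 0 | Poll 1 | Poll 2 | Poll 3 |
|---|---|---|---|---|
| 1 | 0V0V | 0V01 | 0V02 | **3V02** |
| 2 | 30V2 | 31V2 | 312V | 312∗ |
| 3 | 310∗ | 3V01 | 3V02 | **3V02** |

These runs also cycle.

Suppose that $G$ contains one of these four graphs as an induced subgraph. Rank the other cells last in every channel, and put the other channels last on every list. The other cells never block the four chosen ones. A cell holding an extra channel responds to channels $0,\dots,3$ as if it were unmatched. Thus the run does not converge.

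It remains to consider a component with none of the four induced subgraphs. If it contains a triangle, extend the triangle to a maximal clique $Q$. A vertex outside $Q$ with a neighbor in $Q$ also has a non-neighbor in $Q$, and any third vertex of $Q$ completes a paw or a diamond. So the component equals $Q$. If it has no triangle, any path on four vertices would induce a path or a four-cycle. Hence it has no such path, and it is a star. ∎

## IV. RP&R on Acyclic Graphs with Two Channels

**Theorem 2.** *If $K=2$ and $G$ is a forest, then RP&R reaches a stable polygamy within $\lceil L/2\rceil+1$ iterations.*

*Proof.* The graph $G\,\square\,K_2$ consists of two copies of $G$ and a *rung* joining the two copies of each cell. Every cycle in it has exactly two rungs. Indeed, the two copies of an edge of $G$ form an edge cut, so the cycle uses both or neither. The edges of $G$ that it uses form a path, and its rungs are at the two ends.

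Call $(\ell,t)$ a *flip* if $x_\ell(t)\ne x_\ell(t-2)$, and let its sign be the sign of the difference. By (1), a flip at $t\ge2$ has a *cause*, which is a flip of the opposite sign of one of two kinds:

- $(\ell',t)$, where $\ell'$ is a neighbor that beats $\ell$ on the polled channel;
- $(\ell,t-1)$, where $\ell$ prefers the other channel.

Start from a flip at $t\ge2$ and follow causes until step 1. This terminates, since within a step we move up a ranking. Reducing steps modulo 2 gives a directed walk in a fixed orientation of $G\,\square\,K_2$, and the walk uses $t-1$ rungs.

Suppose that the walk repeats a vertex. The first repetition closes a cycle. This cycle has two rungs, and its length is even because the graph is bipartite. So some cell has flips of the same sign at steps $t'$ and $t'-2$, which is impossible for a binary sequence.

The walk is therefore a path, and $t-1\le L$. By Lemma 1, the assignment is constant from step $L+1$ onward. This step belongs to iteration $\lceil L/2\rceil+1$. ∎

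## V. RP&R on Acyclic Graphs with Three Channels

**Theorem 3.** *Fix $K\ge3$.*

1. *There are tree instances with arbitrarily large $L$ on which RP&R converges, but only after $\exp(\Omega(\sqrt{L\log L}))$ iterations.*
2. *Deciding whether RP&R converges on a given tree instance is PSPACE-complete.*

By Section II-C, it suffices to treat $K=3$. Channels are taken modulo 3. We construct an oscillator, combine oscillators into a clock that eventually stops, and use the clock to execute a program.

### A. Signal Sources

Let $A$ be a set of steps, all congruent to $s$. A *source* for $A$ is a convergent tree instance with a root whose list is $(s)$ and which takes $s$ exactly at the steps in $A$. We *bar a cell on $A$* by joining it to the root and letting the root win. This does not affect the source.

**Lemma 3.**

1. *For a cell $\ell$ of a convergent tree instance, $\{t\equiv s:x_\ell(t)=1\}$ has a source. Sets with sources are closed under Boolean operations within a residue class, and under $A\mapsto A+1$. Each construction uses one copy of each operand and $O(1)$ new cells.*
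2. *Any harmonious assignment $\psi$ of a tree instance can be imposed as the assignment after step 2. This requires $O(L)$ new cells, which settle and have no later influence.*

*Proof.* Choose cells in disjoint convergent trees, and join them to a new cell with list $(s)$ that loses to them all. By (1), it computes their NOR on channel $s$. It settles because its neighbors do. This gives the first claim and the Boolean operations, including the empty set.

For the shift, bar a new cell with list $(s,s+1)$ on $A$. It takes $s+1$ exactly at the steps in $A+1$, and additionally at step 0 if $s=2$. The case $A=\emptyset$, $s=2$ gives a source for $\{0\}$, with which the extra step can be removed.

We now have sources for $\{0\}$, $\{1\}$ and $\{2\}$. To impose $\psi$, bar each cell $\ell$ at those of steps $0,1,2$ that differ from $\psi(\ell)$. ∎

We will prescribe assignments after step 2 and ignore the cells that impose them.

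### B. An Oscillator That Can Be Stopped

Let $k\ge1$ and $\delta=3k+2$. A *rotor* has a center $v$ with list $(1,0,2)$ and three *arms*, indexed by $i\in\{0,1,2\}$.

- Arm $i$ is a path $u^i_0,\dots,u^i_{2k}$, and $u^i_0$ is joined to its parent $v$.
- Cell $u^i_j$ has list $(i+j,\ i+j+2,\ i+j+1)$.
- Each $u^i_j$ beats its parent only on its own last choice, except that $u^i_0$ also beats $v$ on its second choice.
- Cell $u^i_0$ carries a latch $i+1\to i$.

The latch of arm 0 is the *port* of the rotor. A group of cells is *at rest* if each holds its first choice.

**Lemma 4.** *The rotor has an orbit with a period of $\delta$ iterations. In this orbit, the port fails to take channel 0 at step $3r$ exactly when $r$ is congruent to one of $-k,\dots,0$ modulo $\delta$.*

*Proof.* Suppose that arm 0 is at rest and $v$ acquires channel 0 at step 0. Write $u_j=u_j^0$ and $\tau_j=6k+2-2j$. The arm then follows this schedule:

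- $u_j$ is evicted at step $j$. It acquires its last choice at step $j+1$, its second choice at step $\tau_j$, and its first choice at step $\tau_j+4$.
- The latch is evicted at step 1, acquires channel 0 at step 3, and returns to channel 1 at step $\tau_0+2=2\delta$.

The only condition is that $v$ does not take channel 0 at step $\tau_0+4=2\delta+2$.

To verify the schedule, note first that $u_j$ is never blocked on its last choice, and that acquiring it evicts $u_{j+1}$.

Its second choice is the last choice of $u_{j+1}$, which holds that channel from step $j+2$ until step $\tau_{j+1}=\tau_j-2$. The next poll of the channel is at step $\tau_j$. For the final cell, there is no such obstacle and $\tau_{2k}=2k+2$. For $j\ge1$, the parent returns to this channel only at step $\tau_j+6$.

For $j\ge1$, the parent holds the first choice of $u_j$ until step $\tau_j+2$. For $j=0$, the latch does so. The next poll of that channel is at step $\tau_j+4$.

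Now, for every integer $n$, let $v$ acquire channel $n\delta\bmod3$ at step $n\delta$, starting the schedule of that arm, and let it be evicted at step $(n+1)\delta-2$. We check steps $0,\dots,\delta-1$. Arms 0, 1 and 2 were last started at steps $0$, $-\delta$ and $-2\delta$.

- Every poll of channel 1 is blocked for $v$ by $u_0^0$.
- The polls of channel 2, at steps $2,5,\dots,\delta-3$, are blocked by $u_0^1$. In particular, $u_0^2$ can return to channel 2 at step 2, as required.
- Cell $u_0^2$ left channel 0 at step $-2$, and $u_0^1$ acquires it at step $\delta-2$. So $v$ holds channel 0 for exactly the stated time.

The list of $v$ played no role, so the other intervals follow by rotating the channels. Each arm is at rest before it is restarted, since $2\delta+2<3\delta$. Finally, the port takes channel 0 at step $3r$ exactly for $r\equiv1,\dots,2k+1\pmod\delta$. ∎

**Lemma 5.** *Suppose that the only outside influence on a rotor is blocking of its port on channel 1. If the port is eventually blocked at every poll of channel 1, then all cells of the rotor settle, from any harmonious initial assignment.*

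*Proof.* Within an arm, a cell beats its parent on just one channel, and it beats all its neighbors on that channel. By Lemma 2 and induction from the leaves, it evicts its parent finitely often. So eventually $u_0^i$ can be evicted only by $v$, from channel $i$. Once $u_0^i$ settles, its whole arm settles.

In a settled arm, no $u_j^i$ with $j\ge1$ holds its last choice. This follows by downward induction on $j$: its child does not block it, and its parent blocks at most one of its two better channels.

The port eventually holds channel 0 permanently. Hence $u_0^0$ settles, and by the previous paragraph it settles on channel 2. Then $v$ never takes channel 2 again, so $u_0^2$ settles. Only these two cells can evict $v$ from its first choice, channel 1. Therefore $v$ acquires channel 1 finitely often. It follows that $u_0^1$ settles, and then so does $v$. ∎

### C. A Long-Running Clock

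Let $5=\delta_1<\dots<\delta_n$ be the first $n$ odd primes congruent to 2 modulo 3. Write $\delta_i=3k_i+2$, $P=\delta_n$ and $\Pi=\prod_i\delta_i$.

**Lemma 6.** *There is a tree instance with $O(\sum_i\delta_i)$ cells that converges, but not within $\Pi$ iterations. There is also a source of size $O(\sum_i\delta_i)$ for*
$$A=\{3Pj:1\le j\le\Pi/P\}.$$

*Proof.* For each $i$, take two rotors of period $\delta_i$. Start one on the orbit of Lemma 4, and the other on that orbit delayed by $k_i$ iterations. The intervals $[-k_i,0]$ and $[0,k_i]$ meet only in 0 modulo $\delta_i$. Thus both ports fail to take channel 0 at step $3r$ exactly when $\delta_i$ divides $r$.

Join all $2n$ ports to a *monitor* with list $(1,0,2)$. It loses to the ports on channel 0, beats them on channel 1, and carries a latch $2\to1$. After step 2, let the monitor hold channel 2 and its latch hold channel 1.

Before step $3\Pi$, the monitor is blocked on channels 0 and 1, so the rotors follow their orbits. At step $3\Pi$, it acquires channel 0. Its latch moves to channel 2 at step $3\Pi+2$. At step $3\Pi+4$, the monitor acquires channel 1 and keeps it forever. By Lemma 5, the instance converges.

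The monitor takes channel 2 exactly at the steps $3r+2$ with $0\le r<\Pi$. Shift this set by one, and remove the steps at which either port of period $P$ takes channel 0. The result is $A$, and Lemma 3 supplies its source. ∎

### D. Proof of Theorem 3

For part 1, use all odd primes congruent to 2 modulo 3 up to $X$. The prime number theorem for arithmetic progressions gives $\log\Pi\sim X/2$ and $\sum_i\delta_i=O(X^2/\log X)$. Lemma 6 gives the stated bound.

For part 2, membership in PSPACE follows by simulating $(K+1)^L$ iterations and testing stability.

For hardness, consider a program on bits $z_1,\dots,z_N$ with given initial values. It consists of $M$ instructions of the form $z_k\leftarrow\mathrm{NOR}(z_i,z_j)$, repeated cyclically. Deciding whether $z_1$, initially 0, ever becomes 1 is PSPACE-hard, even if $z_1$ never returns to 0. Indeed, one pass can evaluate the transition circuit of a polynomial-space machine with an absorbing accepting state, and write to $z_1$ only the acceptance flag. If $z_1$ becomes 1, it does so within $2^N$ passes.

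*Registers.* Take a cell $\beta$ with list $(0,2,1)$. For each bit $z_i$, attach a path $\beta,g_i,p_i,q_i$. Cells $g_i$ and $q_i$ have list $(0,1)$, and $p_i$ has list $(1,0)$. On channel 0, $p_i$ beats both its neighbors and $g_i$ beats $\beta$. On channel 1, all these comparisons are reversed. By default, $\beta$ and all $g_i$ are barred at every step.

The bit $z_i$ is the value of $x_{p_i}$ at the latest poll of channel 1. Lemma 3 sets the initial values. For $t\equiv0$ with $t\ge3$, equation (1) gives
$$x_{p_i}(t)=\neg z_i,\quad x_{q_i}(t)=z_i,\quad x_{q_i}(t+1)=\neg z_i,\quad x_{p_i}(t+1)=z_i.$$
So the bit is preserved.

*Instructions.* To execute $z_k\leftarrow\mathrm{NOR}(z_i,z_j)$ starting at a step $t\equiv0$, make these exceptions:

- lift the bars on $g_i$ and $g_j$ at step $t$;
- lift the bars on $\beta$ at steps $t$, $t+2$ and $t+4$;
- lift the bar on $g_k$, and bar $q_k$, at step $t+4$.

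Put $z=\mathrm{NOR}(z_i,z_j)$. Equation (1) gives, in order,
$$x_{g_i}(t)=z_i,\quad x_{g_j}(t)=z_j,\quad x_\beta(t)=z,\quad x_\beta(t+2)=\neg z,$$
$$x_\beta(t+4)=z,\quad x_{g_k}(t+4)=\neg z,\quad x_{p_k}(t+4)=z.$$
Here we used that $\beta$ and $g_k$ are barred at step $t+3$. The other bits are unchanged, and the next instruction can start at step $t+6$.

*Control.* Apply Lemma 6 with $n=N+2M$. Then $3P\ge6M$ and $\Pi/P\ge2^N$, while $P$ is polynomial in $n$. For $0\le\mu<M$, execute instruction $\mu$ at the steps in $A+6\mu$. Within each residue class, every required set of barred steps is a Boolean combination of $O(M)$ shifts of $A$. Using fresh copies of the sources gives a tree of polynomial size, constructible in polynomial time.

This tree executes $\Pi/P$ passes and then keeps its bits unchanged, so it converges by Lemma 1. If $z_1$ never becomes 1, then $p_1$ never takes channel 1. Otherwise, it eventually takes channel 1 at every poll of that channel.

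Finally, add one rotor started on its orbit. Bar its port on the steps at which $p_1$ takes channel 1. In the first case, this rotor runs forever. In the second, it settles by Lemma 5. Thus RP&R converges if and only if $z_1$ becomes 1. ∎

## VI. RP&R with an Arbitrary Polling Order

The preceding examples rely on the cyclic order of the channels. We now show that choosing another order cannot always repair the algorithm.

**Theorem 4.** *For every $K\ge6$, there is a tree instance on which no finite sequence of polls leads from the empty assignment to a stable polygamy.*

It suffices to treat $K=6$. Stable assignments never change, so we may extend any finite sequence to one that polls every channel infinitely often. Divide this sequence into consecutive *rounds*, each ending as soon as it contains all six channels. Every interval that contains all six channels contains the end of a round. Durations below count complete rounds.

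### A. Timers That Work in Every Order

Let $p$ be a cell whose list has at most four channels, including $e\ne f$. We define a *timer* $H_m(e,f)$ on $p$ recursively. The timer $H_0(e,f)$ is empty. For $m\ge1$, choose two channels $c,d$ not on the list of $p$. Attach to $p$ two *heads*, with lists
$$(e,c,f,d)\quad\text{and}\quad(e,d,f,c).$$
Both lose to $p$ on $e$ and beat $p$ on $f$. The first head carries latches $d\to c$ and $f\to e$, and a subtimer $H_{m-1}(f,c)$. The second carries the same with $c$ and $d$ exchanged.

A head is never blocked on $f$. Call it *finished* if it holds one of its first two choices. Thus the timer blocks $p$ on $f$ exactly when some head is unfinished.

The timer is *triggered* if it is at rest when $p$ acquires $e$, and $p$ keeps $e$ until the next poll of $f$.

**Lemma 7.** *In a run from the empty assignment, the following hold.*

1. *No latch and no cell of a timer evicts its parent.*
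2. *There is a number $U(m)$ with the following property. If $p$ holds $e$ throughout an interval, or at no time in it, then both heads are finished after its first $U(m)$ rounds and for the rest of the interval. In the second case, the timer is then at rest.*
3. *If $m\ge4n+3$, a triggered timer blocks $p$ at every poll of $f$ until $n$ rounds have passed.*
4. *After a trigger, suppose that a poll of $f$ finds both heads finished before $p$ acquires $e$ again. From that poll until $p$ next acquires $e$, all cells of the timer other than the heads are at rest.*

*Proof.* Part 1 follows from Lemma 2 by induction from the leaves.

For part 2, the heads are not evicted during the interval. Every other eviction in the timer is caused by a change of the parent. So the number of changes in the timer is bounded in terms of $m$. After a round without a change, the timer is constant for the rest of the interval.

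Consider the head with list $(e,c,f,d)$ in this constant state. It holds $f$ or better, so its latch $d\to c$ is at rest. By induction on $m$, the heads of its subtimer are finished. It is therefore unblocked on $c$, and so it is finished. Consequently its other latch is at rest, as is its subtimer, by induction. The head holds $e$ unless $p$ does.

For part 3, let the trigger occur at step $t_0$, evicting both heads. Name $c,d$ so that $d$ is polled first after $t_0$, and let $h_1$ be the head with list $(e,c,f,d)$. Let $t_1$ be the next poll of $f$. Before $t_1$, cell $h_1$ cannot take $e$. It cannot take $c$ either, because by then it holds $d$ and its latch blocks it. So $h_1$ acquires $f$ at $t_1$. Its other latch allows it to leave only for $c$, and hence it triggers its subtimer.

Repeating this argument gives heads $h_1,\dots,h_m$ and steps $t_0<t_1<\dots<t_m$, where $h_j$ acquires its third choice at $t_j$. For $j<m$, cell $h_j$ cannot leave that channel before $h_{j+1}$ has acquired and left its own third choice. So $h_1$ holds $f$ throughout $[t_1,t_m]$.

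All four channels on the list of $h_j$ are polled in $[t_{j-1},t_{j+1}]$. The lists of $h_j$ and $h_{j+1}$ together contain all six channels. Thus each interval $[t_{4i},t_{4i+3}]$, for $0\le i\le n$, contains the end of a round. This proves part 3.

For part 4, use induction on $m$ and consider either head, say the one with list $(e,c,f,d)$. As above, it can first become finished only by taking $c$. At that poll, its latch $d\to c$ is at rest and the heads of its subtimer are finished. If it never acquired $f$, the subtimer is still at rest. Otherwise the subtimer was triggered, and by induction all its cells other than its heads are at rest.

At the given poll of $f$, the head declines $f$. So its latch $f\to e$ and the heads of its subtimer all take $f$, their first choice. No cell of the timer is evicted until $p$ acquires $e$ again. ∎

We write $H^n=H_{4n+3}$ and call $n$ the *strength* of this timer.

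### B. Proof of Theorem 4

Name four of the channels $a,b_0,b_1,w$. Choose constants $n_1,n_2,n_3$ successively, each sufficiently large in terms of the bounds in Lemma 7(2) for the weaker timers.

The center $v$ has list $(b_0,b_1,a,w)$. For each $i\in\{0,1\}$, add the following.

- On $v$, put a latch $w\to b_i$ and timers $H^1(a,b_i)$, $H^{n_2}(b_i,b_{1-i})$ and $H^{n_3}(b_i,a)$.
- Join $v$ to a cell $u_i$ with list $(a,b_i,b_{1-i})$. It loses to $v$ on $a$ and beats $v$ on $b_0$ and $b_1$.
- On $u_i$, put a latch $b_{1-i}\to a$ and timers $H^{n_1}(b_{1-i},b_i)$ and $H^1(b_i,a)$.

By Lemma 7(1), $u_i$ is evicted only when $v$ acquires $a$. We use the following reset property.

**(R)** If $v$ holds $w$ for sufficiently many rounds, depending only on $n_1$ and $n_2$, then $u_0$, $u_1$, their latches, and all timers of strength less than $n_3$ are at rest.

Indeed, $u_i$ can only improve during this time. It is never blocked on $b_{1-i}$. By Lemma 7(2), it cannot remain long on $b_{1-i}$ or on $b_i$. So it reaches $a$, and Lemma 7(2) gives (R).

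*Initialization.* We need to block $v$ temporarily on a given channel $s_0$. Enumerate the six channels periodically as $s_0,s_1,\dots$, with $s_1$ not on the list of $v$. Attach a path $y_0,\dots,y_m$ to $v$ at $y_0$. Cell $y_j$ has list $(s_{j+1},s_j)$ and beats its parent on $s_j$.

Each $y_j$ takes $s_j$ at every poll of $s_j$ until it obtains its first choice, which it then keeps forever. So the path blocks $v$ on $s_0$ exactly until $s_{m+1},s_m,\dots,s_1$ has occurred as a subsequence of the polls. This takes between $\lfloor m/6\rfloor$ and $m+1$ rounds, after which the path has no influence.

Attach such paths for $b_0$ and $b_1$ with $m=6$, and a sufficiently long one for $a$. Then $v$ takes $w$ in the first round and stays there until the last path expires. By that time, $u_0$, $u_1$, their latches and all timers are at rest.

Call a poll a *launch* if the initial paths have expired, $v$ moves from $w$ to $a$, and:

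- just before the poll, the cells in (R) are at rest;
- just after it, the heads of both timers of strength $n_3$ are finished and their other cells are at rest.

The initialization produces a launch. We show that every launch is followed by another.

*Stage 1.* The launch evicts $u_0$ and $u_1$. Choose $i$ so that $b_{1-i}$ is polled before $b_i$. The timer $H^1(a,b_{1-i})$ is triggered. It keeps $v$ on $a$ until the next poll of $b_i$, so $H^1(a,b_i)$ is triggered too. Hence $v$ holds $a$ for a full round, during which the timers of strength $n_3$ come to rest.

At the first poll of $b_{1-i}$, both $u_0$ and $u_1$ take it. It is the second choice of $u_{1-i}$, which therefore will not take $b_i$ before its next eviction. It is the last choice of $u_i$, whose latch allows it to leave only for $b_i$. Thus $u_i$ triggers its timer of strength $n_1$, and blocks $v$ on $b_{1-i}$ for at least $n_1$ rounds.

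*Stage 2.* During these rounds, only the latch $w\to b_i$ and the timer $H^1(a,b_i)$ can block $v$ on $b_i$. They stop doing so within a number of rounds independent of $n_1$. So $v$ acquires $b_i$ and, by the choice of $n_1$, holds it for at least a round. This triggers $H^{n_2}(b_i,b_{1-i})$ and $H^{n_3}(b_i,a)$.

*Stage 3.* By Lemma 7(2), $u_i$ acquires $b_i$ within a number of rounds depending only on $n_1$. It evicts $v$ and triggers its own timer $H^1(b_i,a)$, so it holds $b_i$ for at least a round. Throughout this time, the timers triggered in Stage 2 block $v$ on $b_{1-i}$ and on $a$. Hence $v$ takes $w$.

*Stage 4.* The latches of $v$ allow it to leave $w$ only for $a$. By the choice of $n_3$, it is blocked on $a$ long enough for (R) to apply. By Lemma 7(2), it eventually acquires $a$. At that poll, Lemma 7(4) applies to $H^{n_3}(b_i,a)$, while the other timer of strength $n_3$ has remained at rest. This poll is a launch.

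There are therefore infinitely many launches, and the assignment is never stable. ∎

## VII. Conclusion

With at least four channels, RP&R converges for all preferences exactly on disjoint unions of cliques and stars. On forests, it converges in linearly many iterations with two channels, while with three its convergence is PSPACE-complete to decide. With six channels, a tree instance can defeat every polling order. A guarantee for all acyclic networks therefore requires a change to the proposal rule or to the initial assignment.

We leave open the classification of the graphs on which RP&R always converges for $K\in\{2,3\}$. We also leave open whether Theorem 4 holds with three, four or five channels.
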